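\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rv}{\operatorname{rv}}
\newcommand{\NB}{\operatorname{NB}}
\newcommand{\HWRS}{\mathrm{HWRS}}
\newcommand{\BWRS}{\mathrm{BWRS}}

\title{Optimal Weighted Rejection Sampling for\\ Controlled Generation from Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Monte Carlo for constrained generation uses two things at every step: a token drawn from the model conditioned on a black-box constraint, and an unbiased estimate of the probability $Z$ that the constraint holds. \emph{Adaptive weighted rejection sampling} (AWRS; Lipkin et al., 2025) supplies both from few constraint checks. Its guarantee leaves two gaps. (i) The relative variance of the estimate is not controlled, and it can be of order $1/Z$. (ii) The number of checks has no matching lower bound. We close both gaps. First, we give an exact sampler whose weight is unbiased, lies in $(0,1]$, and has relative variance at most $4(1-Z)$. Its expected number of checks never exceeds that of AWRS and is strictly smaller outside trivial cases. Second, we prove that the constant $4$ is optimal, and we determine the exact optimal worst-case variance at every other budget. For example, with $1+\epsilon$ times the checks of unweighted adaptive rejection sampling, $0<\epsilon\le2$, the optimum over unrestricted weights is $4/\epsilon-1$. Finally, at integer budgets of three or more, our sampler is minimax optimal for each individual next-token distribution, up to universal constants. For power-law distributions this improves the exponent in the number of checks needed to reach a given variance.
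\end{abstract}

\section{Introduction}

A language model that writes code, queries or plans often has to obey a constraint that is available only as a program. Running that program on every token of the vocabulary is expensive. Enforcing it one token at a time also changes the distribution over complete strings. Sequential Monte Carlo (SMC) corrects this change by weighting each step by $Z$, the probability that the model's next token is valid \citep{lew,loula}. An unbiased estimate of $Z$ can take the place of $Z$ itself \citep{naesseth}.

\citet{lipkin} showed how to obtain the token and the estimate together. Their main result (Propositions 3 and 4 there) is that AWRS returns an exact sample and an unbiased weight, with an expected number of checks at most twice that of unweighted adaptive rejection sampling.

That result leaves two questions open. The first is how noisy the weight is. SMC multiplies weights along a string, so the relevant quantity is the \emph{relative} variance. For AWRS it can be about $1/(4Z)$, and this happens in a natural situation: the model is confident in one token, and the constraint forbids it. The second question is how many checks a good weight requires. This paper answers both.

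\begin{itemize}
\item \textbf{Fewer checks than AWRS, with bounded variance.} We give an exact, properly weighted sampler that checks each token with no greater probability than AWRS does. Its weight lies in $(0,1]$ and has relative variance at most $4(1-Z)$ (Theorem~\ref{thm:main}).
\item \textbf{The exact trade-off between checks and variance.} For every real $c>1$, we find the least worst-case relative variance achievable with $c$ times the checks of unweighted sampling. We also find it for weights bounded by $1$, where it is finite exactly when $c\ge2$. The lower bounds hold against all algorithms (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\item \textbf{Optimality for each next-token distribution.} A new \emph{harmonic} weight has a variance governed by the number of distinct tokens rejected. For every next-token distribution, its cost and variance are minimax optimal up to universal constants, even against biased estimators (Theorem~\ref{thm:prior}). Under a power law with exponent $s>1$, relative variance $\delta$ costs $\Theta(\delta^{-1/(2s-1)})$ checks, whereas the multi-loop estimators of \citet{lipkin} need $\Omega(\delta^{-1/s})$.
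\end{itemize}

\section{Background}\label{sec:background}

\paragraph{The local sampling problem.}
An \emph{instance} consists of a known distribution $p$ with full support on a finite vocabulary $\V$, called the \emph{prior}, and an unknown nonempty set $\C\subseteq\V$ of valid tokens. Let $Z=p(\C)$. A \emph{check} reveals whether a chosen token is valid. Answers are cached, and the \emph{cost} of an algorithm is the expected number of distinct tokens it checks.

A sampler returns a token $X$ and a weight $W$. It is \emph{exact and properly weighted} if, on every instance,
\[
X\sim p(\cdot\mid\C)\qquad\text{and}\qquad \E[W\mid X]=Z .
\]
Its \emph{relative variance} is $\rv(W)=\Var(W)/Z^2$.

\paragraph{Adaptive rejection sampling (ARS).}
An \emph{adaptive run} repeatedly draws a token from $p$ restricted to the tokens not yet rejected, and checks it \citep{gilks,mansinghka}. Accepted tokens remain available. We call the sequence of draws the \emph{trace}, and write $\lambda_i$ for the mass of the tokens not rejected before draw $i$, so $\lambda_1=1$. All our samplers return the first accepted token as $X$.

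A \emph{$k$-run} stops at its $k$th acceptance. We write $R_k$ for its number of rejections. For real $c\ge1$, let
\begin{equation}\label{eq:B}
\pi_x=\frac{p(x)}{p(\C\cup\{x\})},\qquad B_c=\sum_{x\in\V}\bigl[1-(1-\pi_x)^c\bigr].
\end{equation}
A $k$-run checks $x$ with probability $1-(1-\pi_x)^k$, so it costs $B_k$ (Lemma~\ref{lem:couple}). Unweighted ARS is the $1$-run. Bernoulli's inequality and $\pi_x\le p(x)/Z$ give
\begin{equation}\label{eq:chain}
B_c\le cB_1\le c/Z .
\end{equation}

\paragraph{Existing weights.}
AWRS performs a $2$-run and returns $\lambda/(R_2+1)$, where $\lambda$ is the remaining mass at the first acceptance.

A second weight is based on the number of draws that sampling \emph{with} replacement would have used. Given a trace of length $d$, simulate that number as
\begin{equation}\label{eq:tau}
\tau=G_1+\dots+G_d,
\end{equation}
where the $G_i\ge1$ are independent geometric variables with success probabilities $\lambda_i$. The \emph{counting weight} of a $k$-run, for $k\ge2$, is the estimator $(k-1)/(\tau-1)$ of \citet{haldane}. It is the weight of WRS in \citet[\S3.1]{lipkin}, and simulating $\tau$ is the idea behind their geometric variant of AWRS. The two weights have the following limitations.

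\begin{proposition}\label{prop:old}
Let $Z<1$. The AWRS weight always has $\rv\ge(1-Z)/(1+Z)$. If there is exactly one invalid token, it has $\rv=(1-Z^2)/(4Z)$. For every prior, the counting weight has $\rv\ge(1-Z)/k$, and for $k=2$ it has $\rv=\frac{\log(1/Z)}{1-Z}-1$. \hfill\textup{(App.~\ref{app:old})}
\end{proposition}

\section{Our Algorithms}\label{sec:algorithms}

We first improve the weight of a $k$-run for $k\ge3$. We then change the stopping rule, so that the variance stays bounded at the budget of AWRS and below it.

\subsection{Warm-up: Harmonic Weighted Rejection Sampling (HWRS)}\label{sec:hwrs}

When the prior is peaked, most of the noise in the counting weight comes from simulating repeats of a few heavy invalid tokens. Much of it can be averaged out in closed form. What remains is a harmonic mean of the masses $\lambda_i$.

\begin{definition}\label{def:hwrs}
For an integer $k\ge3$, the sampler $\HWRS_k$ has three steps.
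\begin{enumerate}
\item Perform a $k$-run, and let $d=k+R_k$ be its length.
\item Draw independent standard exponential variables $E_1,\dots,E_d$ and set
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\sum_{i}E_i}{\sum_{i}E_i/\lambda_i}.
\end{equation}
\item Return $X$ and $W=\dfrac{k-1}{d-1}\,\Lambda$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:hwrs}
$\HWRS_k$ is exact and properly weighted, and it costs $B_k$. Its weight lies in $(0,1]$, is independent of $X$, and has no more variance than the counting weight. Moreover,
\begin{equation}\label{eq:hvar}
\rv(W)=\frac1{k-2}\,\E\left[\frac{R_{k-2}}{R_{k-2}+k-1}\right]
\le\min\left\{\frac{1-Z}{k-2+Z},\ \frac{B_k}{(k-1)(k-2)}\right\}.
\end{equation}
\hfill\textup{(App.~\ref{app:hwrs})}
\end{proposition}

A peaked prior has $B_k\ll k$. The second bound in \eqref{eq:hvar} is then much smaller than $1/k$.

\subsection{Budgeted Weighted Rejection Sampling (BWRS)}\label{sec:bwrs}

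No weight computed from a $2$-run has bounded relative variance (\S\ref{sec:optimality}). A third acceptance is needed, but only on some runs. The following form of Russian roulette skips the extra work on the other runs without producing a zero weight.

\begin{definition}\label{def:shortcut}
Suppose a run is paused with exactly one acceptance, $X$, and remaining mass $\lambda$. Let $\beta=(p(X)/\lambda)^2$. For $0<\alpha<1$, the \textbf{$\alpha$-shortcut} completes the trace in two steps.
\begin{enumerate}
\item With probability $\alpha$, continue to the third acceptance. Otherwise append $X,X$ to the trace, making no checks.
\item If the continuation is exactly $X,X$, whichever way it arose, set $L=\beta/(1-\alpha+\alpha\beta)$. Otherwise set $L=1/\alpha$.
\end{enumerate}
\end{definition}

Put $g(1)=0$ and $g(n)=(n-2)/(n-1)$ for integers $n\ge2$. Let $\gamma$ be the piecewise linear function on $[1,\infty)$ that interpolates $g$ at $1,3,4,5,\dots$, omitting $2$. Its slopes are $\frac14,\frac16,\frac1{12},\dots$. Thus $\gamma$ is increasing and concave, and $\gamma\ge g$ at every integer. For $c>1$ define
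\begin{equation}\label{eq:uv}
u(c)=\frac1{\gamma(c)}-1,\qquad v(c)=u(c)+\max\{3-c,0\}.
\end{equation}
In particular,
\[
u(c)=\frac4{c-1}-1\quad(1<c\le3),\qquad v(2)=4,\qquad u(k)=v(k)=\frac1{k-2}\quad(k=3,4,\dots).
\]

\begin{definition}\label{def:bwrs}
For $2\le c<3$, put $\theta=c-2$ and $\alpha=(c-1)/2$. The sampler $\BWRS_c$ takes the following steps, where $\tau$ is drawn by \eqref{eq:tau} from the completed trace.
\begin{enumerate}
\item Run until the first two draws have both been accepted, or until the trace contains both an acceptance and a rejection.
\item In the first case, return $W=1$ with probability $1-\theta$. Otherwise continue to the third acceptance and return $W=2/(\tau-1)$.
\item In the second case, apply the $\alpha$-shortcut and return
\[
W=L\left(\frac{2\theta}{\tau-1}+\frac{2(1-\theta)}{\tau}\right).
\]
\end{enumerate}
For $c\ge3$, $\BWRS_c$ draws $N\in\{\lfloor c\rfloor,\lfloor c\rfloor+1\}$ with mean $c$ and performs an $N$-run. With $d$ its length, $\Lambda$ as in \eqref{eq:Lambda}, and $\kappa=g(N)/\gamma(c)$, it returns
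\[
W=\frac{N-1}{d-1}\,\Lambda\left(\kappa+(1-\kappa)\frac{N-2}{d-2}\,\Lambda\right).
\]
For $1<c<3$, the variant $\BWRS_c^+$ runs to the first acceptance, applies the $\alpha$-shortcut with $\alpha=(c-1)/2$, and returns $W=2L/(\tau-1)$. For $c\ge3$ it equals $\BWRS_c$.
\end{definition}

At an integer $k\ge3$, $\BWRS_k$ is $\HWRS_k$. The direct replacement for AWRS is $\BWRS_2$. It returns $1$ if its first two draws are accepted. Otherwise it takes the shortcut with a fair coin and returns $2L/\tau$.

\begin{theorem}\label{thm:main}
The samplers $\BWRS_c$ $(c\ge2)$ and $\BWRS_c^+$ $(c>1)$ are exact and properly weighted. On every instance:
\begin{enumerate}
\item[(a)] Both check each token $x$ with probability at most $1-(1-\pi_x)^c$, so both cost at most $B_c$. If $Z<1$ and $|\V|\ge3$, then $\BWRS_2$ costs strictly less than AWRS.
\item[(b)] $\BWRS_c$ has $0<W\le1$ and $\Var(W\mid X)\le v(c)\,(1-Z)\,Z^2$.
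\item[(c)] $\BWRS^+_c$ has $W>0$ and $\Var(W\mid X)\le u(c)\,Z^2$. \hfill\textup{(App.~\ref{app:bwrs})}
\end{enumerate}
\end{theorem}

The comparison in (a) gives AWRS the benefit of caching. \citet{lipkin} also charge for repeated acceptances. Under that convention $\BWRS_2$ still costs no more than AWRS, because it draws two acceptances on average.

\section{Optimality}\label{sec:optimality}

\paragraph{The worst case.}
Neither the constants nor the ranges of $c$ in Theorem~\ref{thm:main} can be improved. This holds even if a competitor receives the largest budget in \eqref{eq:chain} and is not required to sample exactly.

\begin{theorem}\label{thm:lower}
Let $c\ge1$ and $\nu<\infty$. Suppose that, on every instance with a uniform prior, an algorithm costs at most $c/Z$ and returns a valid token together with a real weight satisfying $\E W=Z$ and $\rv(W)\le\nu$. Then $c>1$ and $\nu\ge u(c)$. If also $W=1$ almost surely whenever $Z=1$, then $c\ge2$ and $\nu\ge v(c)$. \hfill\textup{(App.~\ref{app:lower})}
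\end{theorem}

The last hypothesis says that a vacuous constraint adds no noise. It holds for any unbiased weight bounded by $1$, and for any unbiased weight with $\rv(W)=O(1-Z)$. The proof also shows that an algorithm that never sees three distinct valid tokens must have unbounded relative variance. So the variance of AWRS cannot be bounded by changing its weight alone.

\paragraph{Every fixed prior.}
Theorem~\ref{thm:lower} uses flat priors on arbitrarily large vocabularies. The next result applies to any given prior. Fix an instance $(p,\C)$ and an integer $k\ge3$, and put
\[
\F=\{\C'\subseteq\V: p(\C')\ge Z/2\},\qquad
Q_k=\sum_{x\in\V}\min\Bigl\{1,\frac{k\,p(x)}Z\Bigr\},\qquad
\delta_k=\frac{\min\{Q_k,k\}}{k^2}.
\]

\begin{theorem}\label{thm:prior}
On every $\C'\in\F$, $\HWRS_k$ costs at most $2Q_k$ and has relative variance at most $9\delta_k$. Conversely, suppose $Q_k\ge8$. If an algorithm costs at most $Q_k/16$ on every member of $\F$, then on some $\C'\in\F$ its output $W$ satisfies
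\[
\E\Bigl[\bigl(W/p(\C')-1\bigr)^2\Bigr]\ge\delta_k/160 .
\]
\hfill\textup{(App.~\ref{app:prior})}
\end{theorem}

The competitor here may be biased, may be designed for $p$ and $Z$, and need not return a token. We have $Q_3\le6B_1$, $Q_{k+1}\le\frac43Q_k$, and $Q_k=|\V|$ for large $k$. The theorem therefore covers, up to constants, every budget from that of unweighted ARS to that of checking the whole vocabulary.

\begin{corollary}\label{cor:zipf}
Fix $s>1$ and $z_0>0$, and let $\delta>0$ be sufficiently small. Let $p(i)\propto i^{-s}$ on $\{1,\dots,M\}$ with $M\ge\delta^{-1/s}$, and let $z_0\le Z\le1-z_0$. For a suitable $k$, $\HWRS_k$ has relative variance at most $\delta$ and cost $O(\delta^{-1/(2s-1)})$ throughout $\F$. This order is optimal among all algorithms with that accuracy on $\F$. The counting weight needs cost $\Omega(\delta^{-1/s})$ to reach the same accuracy on $\C$. \hfill\textup{(App.~\ref{app:prior})}
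\end{corollary}

\section{Results \& Discussion}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
\textbf{Method}&\textbf{Cost}&\textbf{Relative variance}\\
\midrule
AWRS&$B_2$&can equal $(1-Z^2)/(4Z)$\\
Counting weight, $k=2$&$B_2$&$\log(1/Z)/(1-Z)-1$\\
Counting weight, $k\ge3$&$B_k$&between $(1-Z)/k$ and $(1-Z)/(k-2)$\\
\midrule
$\BWRS^+_{1+\epsilon}$, $0<\epsilon\le2$&$\le(1+\epsilon)B_1$&$\le4/\epsilon-1$\\
$\BWRS_2$&$\le B_2$&$\le4(1-Z)$\\
$\HWRS_k$, $k\ge3$&$B_k$&$\le\min\bigl\{\frac{1-Z}{k-2+Z},\frac{B_k}{(k-1)(k-2)}\bigr\}$\\
\bottomrule
\end{tabular}
\caption{Earlier weights (top) and ours (bottom). The upper bound in the third row is due to \citet{mikulski}.}
\end{table}

\noindent\textbf{Comparison with AWRS on a Single Instance.}\quad
The variance of AWRS can exceed that of $\BWRS_2$ by an arbitrarily large factor. We do not claim that $\BWRS_2$ always has the smaller variance, but it never loses more than a factor of $5$. Indeed, $0<W\le1$ gives $\rv(W)\le(1-Z)/Z$, so by Proposition~\ref{prop:old} the ratio is at most $(1+Z)\min\{4,1/Z\}\le5$. By \eqref{eq:hvar}, $\HWRS_3$ has no more variance than AWRS on \emph{any} instance, at cost $B_3\le\frac32B_2$.

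\medskip
\noindent\textbf{Consequences for Whole Strings.}\quad
Generate a string with $\BWRS_c$ at each step. Let $\widehat w=\prod_tW_t$, and let $w=\prod_tZ_t$ be the importance weight obtained by checking every token. Given the string, the $W_t$ are independent. Since $1+v(1-z)\le z^{-v}$ for $v\ge0$ and $0<z\le1$, Theorem~\ref{thm:main} gives
\[
\E[\widehat w^{\,2}\mid\text{string}]\le w^2\prod_t\bigl(1+v(c)(1-Z_t)\bigr)\le w^{2-v(c)} .
\]
The last bound does not involve the length of the string. For $c=2$, any $H$ steps inflate the second moment by at most $5^H$. Under AWRS, $H$ steps with a single invalid token of mass $1-Z$ inflate it by at least $(4Z)^{-H}$.

\medskip
\noindent\textbf{Scope.}\quad
Our results concern checks and variance, and we report no experiments. A run that skips its continuation can receive a very small weight. With few particles, one may therefore prefer $c=3$, which does not use the shortcut.

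\section{Related Work}

The closest work is that of \citet{lipkin}. We take from it the problem, the adaptive $k$-run, its expected number of rejections, and the simulated count \eqref{eq:tau}.

The counting weight comes from inverse binomial sampling \citep{haldane}, which is also used in alive particle filters \citep{delmoral,sherlock}. It already attains the worst-case value $1/(k-2)$ at integers $k\ge3$ \citep{mikulski}, as does the estimator of \citet{huber}. At those budgets our contributions are the lower bound and the improvement for each prior. The exponential variables in \eqref{eq:Lambda} are motivated by Huber's Poisson embedding and by the exponential-race view of adaptive rejection \citep{maddison}. We obtain the weight $2/\tau$ by counting paths, following \citet{girshick}. Random truncation with a compensating weight is also classical \citep[see, e.g.,][]{rhee}.

For Bernoulli trials, the sequential Cram\'er--Rao inequality \citep{wolfowitz,degroot} gives a worst-case lower bound of $1/c$ at budget $c/Z$. This is smaller than $u(c)$ and stays bounded as $c\to1$. \citet{mendo} finds minimax estimators under relative squared error when the inverse binomial stopping rule is fixed. Theorem~\ref{thm:lower} also optimizes the stopping rule, subject to unbiasedness. Its proof uses a nearly scale-invariant distribution on $Z$, in the tradition of the invariance method of \citet{kiefer}.

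Priority and bottom-$k$ sampling estimate subset sums from known weights \citep{alon,szegedy,cohen}, and the threshold probabilities in $Q_k$ are familiar from that literature. A rule that waits for $k$ \emph{distinct} valid tokens, however, checks the whole vocabulary when $|\C|<k$. It therefore has no cost guarantee relative to ARS.

\section{Conclusion}

An exact constrained token and a weight with bounded relative variance can be obtained with fewer checks than AWRS uses. The optimal worst-case variance at budget $c$ is $v(c)$ for weights in $(0,1]$ and $u(c)$ for unrestricted weights. The harmonic weight also adapts to the shape of the next-token distribution as well as any estimator can, up to constants in the minimax sense.

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2005)]{alon} N.~Alon, N.~Duffield, C.~Lund, and M.~Thorup. Estimating arbitrary subset sums with few probes. \emph{PODS}, 2005.
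\bibitem[Cohen and Kaplan(2008)]{cohen} E.~Cohen and H.~Kaplan. Sketch-based estimation of subpopulation-weight. arXiv:0802.3448, 2008.
\bibitem[DeGroot(1959)]{degroot} M.~H. DeGroot. Unbiased sequential estimation for binomial populations. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem[Del~Moral et~al.(2015)]{delmoral} P.~Del~Moral, A.~Jasra, A.~Lee, C.~Yau, and X.~Zhang. The alive particle filter and its use in particle Markov chain Monte Carlo. \emph{Stoch. Anal. Appl.} 33, 2015.
\bibitem[Gilks and Wild(1992)]{gilks} W.~R. Gilks and P.~Wild. Adaptive rejection sampling for Gibbs sampling. \emph{Applied Statistics} 41, 1992.
\bibitem[Girshick et~al.(1946)]{girshick} M.~A. Girshick, F.~Mosteller, and L.~J. Savage. Unbiased estimates for certain binomial sampling problems with applications. \emph{Ann. Math. Statist.} 17, 1946.
\bibitem[Haldane(1945)]{haldane} J.~B.~S. Haldane. On a method of estimating frequencies. \emph{Biometrika} 33, 1945.
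\bibitem[Huber(2013)]{huber} M.~Huber. An unbiased estimate for the mean of a $\{0,1\}$ random variable with relative error distribution independent of the mean. arXiv:1309.5413, 2013.
\bibitem[Kiefer(1957)]{kiefer} J.~Kiefer. Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.} 28, 1957.
\bibitem[Lew et~al.(2023)]{lew} A.~K. Lew, T.~Zhi-Xuan, G.~Grand, and V.~Mansinghka. Sequential Monte Carlo steering of large language models using probabilistic programs. arXiv:2306.03081, 2023.
\bibitem[Lipkin et~al.(2025)]{lipkin} B.~Lipkin, B.~LeBrun, J.~H. Vigly, J.~Loula, D.~R. MacIver, L.~Du, J.~Eisner, R.~Cotterell, V.~Mansinghka, T.~J. O'Donnell, A.~K. Lew, and T.~Vieira. Fast controlled generation from language models with adaptive weighted rejection sampling. \emph{COLM}, 2025. arXiv:2504.05410.
\bibitem[Loula et~al.(2025)]{loula} J.~Loula et~al. Syntactic and semantic control of large language models via sequential Monte Carlo. \emph{ICLR}, 2025.
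\bibitem[Maddison et~al.(2014)]{maddison} C.~J. Maddison, D.~Tarlow, and T.~Minka. A* sampling. \emph{NeurIPS}, 2014.
\bibitem[Mansinghka et~al.(2009)]{mansinghka} V.~Mansinghka, D.~Roy, E.~Jonas, and J.~Tenenbaum. Exact and approximate sampling by systematic stochastic search. \emph{AISTATS}, 2009.
\bibitem[Mendo(2010)]{mendo} L.~Mendo. Asymptotically optimum estimation of a probability in inverse binomial sampling under general loss functions. arXiv:1001.3084, 2010.
\bibitem[Mikulski and Smith(1976)]{mikulski} P.~W. Mikulski and P.~J. Smith. A variance bound for unbiased estimation in inverse sampling. \emph{Biometrika} 63, 1976.
\bibitem[Naesseth et~al.(2015)]{naesseth} C.~A. Naesseth, F.~Lindsten, and T.~B. Sch\"on. Nested sequential Monte Carlo methods. \emph{ICML}, 2015.
\bibitem[Rhee and Glynn(2015)]{rhee} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
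\bibitem[Sherlock et~al.(2026)]{sherlock} C.~Sherlock, A.~Golightly, and A.~Lee. Robust, partially alive particle Metropolis-Hastings via the Frankenfilter. arXiv:2601.23173, 2026.
\bibitem[Szegedy(2005)]{szegedy} M.~Szegedy. Near optimality of the priority sampling procedure. ECCC TR05-001, 2005.
\bibitem[Wolfowitz(1947)]{wolfowitz} J.~Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.} 18, 1947.
\end{thebibliography}

\appendix

\section{Properties of Adaptive Runs}

Write $J\sim\NB(k,z)$ if $\Pr[J=j]=\binom{j+k-1}{j}z^k(1-z)^j$ for $j\ge0$. Write $\E[F;A]$ for $\E[F\mathbf 1_A]$.

\begin{lemma}\label{lem:couple}
Let $Y_1,Y_2,\dots$ be independent draws from $p$, and delete every occurrence of an invalid token after its first. The retained sequence is an adaptive run. Jointly with its trace, the position in $Y$ of the $k$th acceptance has the law of $\tau$ in \eqref{eq:tau}. Consequently, a $k$-run has the following properties.
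\begin{enumerate}
\item[(a)] $J=\tau-k\sim\NB(k,Z)$. Given $J$, the count $R_k$ is distributed as the number of distinct tokens among $J$ independent draws from $p(\cdot\mid\V\setminus\C)$.
\item[(b)] $X\sim p(\cdot\mid\C)$, and $X$ is independent of the accept/reject pattern, the rejected tokens and $\tau$, taken together.
\item[(c)] Token $x$ is left unchecked with probability $(1-\pi_x)^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the past, the wait for the $i$th retained token is geometric with parameter $\lambda_i$. That token is independent of the wait and follows $p$ restricted to the tokens not yet rejected. This proves the coupling. Given which of the $Y_i$ are valid, the $Y_i$ are independent, with laws $p(\cdot\mid\C)$ or $p(\cdot\mid\V\setminus\C)$. This gives (a) and (b). Finally, $x$ is left unchecked exactly when the first $k$ terms of $Y$ that lie in $\C\cup\{x\}$ all differ from $x$.
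\end{proof}

\begin{lemma}\label{lem:shift}
Let $J_k\sim\NB(k,z)$ and let $\phi$ be bounded. For $k\ge2$ and $k\ge3$ respectively,
\begin{align*}
\E\left[\frac{k-1}{J_k+k-1}\,\phi(J_k)\right]&=z\,\E\phi(J_{k-1}),\\
\E\left[\frac{(k-1)(k-2)}{(J_k+k-1)(J_k+k-2)}\,\phi(J_k)\right]&=z^2\,\E\phi(J_{k-2}).
\end{align*}
\end{lemma}

\begin{proof}
Apply $\binom{j+k-1}{j}\frac{k-1}{j+k-1}=\binom{j+k-2}{j}$ once or twice.
\end{proof}

\begin{lemma}\label{lem:harmonic}
For a trace of length $d\ge3$, the variables $\tau$ and $\Lambda$ can be coupled so that $\tau-d\sim\NB(d,\Lambda)$ given the trace and $\Lambda$. Writing $\mathcal G$ for this conditioning,
\begin{equation}\label{eq:cond}
\E\left[\frac1{\tau-1}\,\middle|\,\mathcal G\right]=\frac{\Lambda}{d-1},\qquad
\E\left[\frac1{(\tau-1)(\tau-2)}\,\middle|\,\mathcal G\right]=\frac{\Lambda^2}{(d-1)(d-2)}.
\end{equation}
\end{lemma}

\begin{proof}
If $S$ is a unit-rate gamma variable of shape $n$, a Poisson variable with random mean $S(1/z-1)$ has law $\NB(n,z)$. Fix the trace. Given the $E_i$, let the $G_i-1$ be independent Poisson variables with means $E_i(1/\lambda_i-1)$. By the case $n=1$, the $G_i$ have the joint law required in \eqref{eq:tau}.

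Given the $E_i$, the sum $\tau-d$ is Poisson with mean $S(1/\Lambda-1)$, where $S=\sum_iE_i$. The variable $S$ is gamma of shape $d$. It is independent of $(E_i/S)_i$, and hence of $\Lambda$. The case $n=d$ gives the conditional law. Lemma~\ref{lem:shift} with $\phi=1$ gives \eqref{eq:cond}.
\end{proof}

\section{Proofs for \S\ref{sec:background} (Existing Weights)}\label{app:old}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
The AWRS weight has mean $Z$ \citep[Prop.~3]{lipkin}. It equals $1$ when the first two draws are accepted, which has probability $Z^2$. Cauchy--Schwarz on the complementary event gives
\[
\E W^2\ge Z^2+\frac{(Z-Z^2)^2}{1-Z^2}=Z^2\Bigl(1+\frac{1-Z}{1+Z}\Bigr).
\]
With one invalid token, the weight takes the values $1$, $1/2$ and $Z/2$ with probabilities $Z^2$, $Z(1-Z)$ and $1-Z$. Hence $\Var(W)=Z(1-Z^2)/4$.

The counting weight has mean $Z$ by Lemma~\ref{lem:shift}, and $W(\tau-1)=k-1$. Since $\E\tau=k/Z$, we get $\operatorname{Cov}(W,\tau)=-(1-Z)$. Since $\Var(\tau)=k(1-Z)/Z^2$, Cauchy--Schwarz gives $\rv(W)\ge(1-Z)/k$. For $k=2$,
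\[
\E W^2=Z^2\sum_{j\ge0}\frac{(1-Z)^j}{j+1}=\frac{Z^2\log(1/Z)}{1-Z}.\qedhere
\]
\end{proof}

\section{Proofs for \S\ref{sec:hwrs} (HWRS)}\label{app:hwrs}

\begin{proof}[Proof of Proposition~\ref{prop:hwrs}]
The weight does not depend on the identities of the accepted tokens. Lemma~\ref{lem:couple} therefore gives exactness, independence and the cost. We have $0<W\le1$ because $d\ge k$ and $0<\Lambda\le1$. By \eqref{eq:cond}, $W$ is the conditional expectation of the counting weight given $\mathcal G$. So it has mean $Z$ and no greater variance.

The second identity in \eqref{eq:cond}, with $d=k+R_k$, gives
\begin{align*}
\E W^2
&=\frac{k-1}{k-2}\,\E\left[\frac{(k-1)(k-2)}{(\tau-1)(\tau-2)}\cdot\frac{R_k+k-2}{R_k+k-1}\right]\\
&=Z^2\,\frac{k-1}{k-2}\,\E\left[\frac{R_{k-2}+k-2}{R_{k-2}+k-1}\right].
\end{align*}
The last step is Lemma~\ref{lem:shift}. It applies because, by Lemma~\ref{lem:couple}(a), the law of the number of rejections given $J$ does not depend on the number of acceptances. Dividing by $Z^2$ and subtracting $1$ gives the identity in \eqref{eq:hvar}.

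Put $\mu=\E R_{k-2}$. By Jensen's inequality,
\[
\rv(W)\le\frac1{k-2}\cdot\frac{\mu}{\mu+k-1}.
\]
The two bounds follow from $\mu\le(k-2)(1-Z)/Z$, which is the mean of $\NB(k-2,Z)$, and from $\mu\le B_{k-2}\le B_k$.
\end{proof}

\section{Proofs for \S\ref{sec:bwrs} (BWRS)}\label{app:bwrs}

This appendix proves Theorem~\ref{thm:main}. Exactness follows from Lemma~\ref{lem:couple}(b), since no sampler alters the run before the first acceptance.

\subsection{The Weight for $c<3$}

Let $\E_3$ denote expectation for an ordinary $3$-run. Given the paused trace, let $P$ be the law of the ordinary continuation. Then $P$ gives probability $\beta$ to $(X,X)$. The shortcut draws from $\alpha P+(1-\alpha)\delta_{(X,X)}$, and $L$ is the density of $P$ with respect to this mixture. Also $0<L\le1/\alpha$. Hence, conditionally on the paused trace, every nonnegative function $F$ of the completed trace and $\tau$ satisfies
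\begin{equation}\label{eq:shortcut}
\E[LF]=\E_3F,\qquad \E[(LF)^2]=\E_3[LF^2]\le\alpha^{-1}\E_3F^2 .
\end{equation}

Put $q=1-Z$ and $J=\tau-3$. Let $U=2/(J+2)$ and $U'=2/(J+3)$. Let $A$ be the event that the first two draws are accepted. Under $\E_3$, the pair $(\mathbf 1_A,J)$ is independent of $X$, and $\E_3U=Z$.

Among the $\binom{j+2}2$ accept/reject patterns of $Y$ with $J=j$, exactly one lies in $A$. The other $j(j+3)/2$ lie in $A^c$. Each has probability $Z^3q^j$. Therefore
\begin{equation}\label{eq:sums}
\E_3[U';A^c]=Z^3\sum_{j\ge1}jq^j=Zq,\qquad
\E_3[U^2;J\ge1]=Z^3\sum_{j\ge1}\frac{2(j+1)}{j+2}\,q^j\le2Z^2q .
\end{equation}

Consider $\BWRS_c$ with $2\le c<3$. The token $X$ is determined when the run pauses, so \eqref{eq:shortcut} and \eqref{eq:sums} give
\begin{align*}
\E[W\mid X]&=(1-\theta)Z^2+\theta\,\E_3[U;A]+\E_3[\theta U+(1-\theta)U';A^c]\\
&=(1-\theta)(Z^2+Zq)+\theta Z=Z .
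\end{align*}
For the second moment, use $U'\le U$ and $\theta\le1/\alpha$. Note also that $\{J=0\}\subseteq A$ has probability $Z^3$, and that $U=1$ there. We obtain
\begin{align*}
\E[W^2\mid X]&\le(1-\theta)Z^2+\theta\,\E_3[U^2;A]+\alpha^{-1}\E_3[U^2;A^c]\\
&\le(1-\theta)Z^2+\theta Z^3+2\alpha^{-1}Z^2q\\
&=Z^2\bigl[1+(2/\alpha-\theta)q\bigr].
\end{align*}
Here $2/\alpha-\theta=4/(c-1)+2-c=v(c)$.

The weight is positive, and on $A$ it is at most $1$. On $A^c$ we have $\tau\ge4$, so
\[
W\le\frac2{1+\theta}\Bigl(\frac{2\theta}3+\frac{1-\theta}2\Bigr)=\frac{1+\theta/3}{1+\theta}\le1 .
\]

For $\BWRS^+_c$ with $1<c<3$, we have $W=LU>0$. Equations \eqref{eq:shortcut} and \eqref{eq:sums} give $\E[W\mid X]=Z$ and
\[
\E[W^2\mid X]\le\alpha^{-1}(Z^3+2Z^2q)\le2Z^2/\alpha=(1+u(c))Z^2 .
\]

\subsection{The Weight for $c\ge3$}

Here $W$ is independent of $X$ and $u(c)=v(c)$. Let $k=\lfloor c\rfloor$, $m=N-2$ and $J=\tau-N$. By \eqref{eq:cond}, $W=\E[\widetilde W\mid N,\mathcal G]$, where
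\[
\widetilde W=\frac{N-1}{\tau-1}\Bigl(\kappa+(1-\kappa)\frac{N-2}{\tau-2}\Bigr)
=\frac{m+1}{m+1+J}\cdot\frac{m+\kappa J}{m+J}.
\]
It suffices to prove the claims about range, mean and variance for $\widetilde W$.

\emph{Range.} We have $0<\kappa\le g(k+1)/g(k)\le4/3$. If $J=0$, then $\widetilde W=1$. If $J\ge1$, the second factor is positive and equals $1+(\kappa-1)J/(m+J)\le1+J/(m+1)$. So $0<\widetilde W\le1$.

\emph{Mean.} Lemma~\ref{lem:shift} gives $\E[\widetilde W\mid N]=\kappa Z+(1-\kappa)Z^2$. Since $\E g(N)=\gamma(c)$, we have $\E\kappa=1$ and $\E\widetilde W=Z$.

\emph{Variance.} Put $h=\kappa^2/g(N)=g(N)/\gamma(c)^2$. Then $\E h=1/\gamma(c)$, and since $k\ge3$,
\[
h\ge\frac{g(k)}{g(k+1)^2}=\frac{k^2(k-2)}{(k-1)^3}\ge1 .
\]
Cauchy--Schwarz gives $(m+\kappa J)^2\le(m+J)(m+\kappa^2J)$. Using $g(N)=m/(m+1)$, we get
\[
\widetilde W^2\le\frac{(m+1)m}{(m+1+J)(m+J)}\left[1+(h-1)\frac{J}{m+1+J}\right].
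\]
For $J'\sim\NB(m,Z)$, Jensen's inequality gives $\E\frac{J'}{m+1+J'}\le\frac{\E J'}{m+\E J'}=1-Z$. Lemma~\ref{lem:shift} now yields
\[
\E[\widetilde W^2\mid N]\le Z^2\bigl[1+(h-1)(1-Z)\bigr].
\]
Averaging over $N$ gives $\rv(\widetilde W)\le v(c)(1-Z)$.

\subsection{Runtime Analysis}

Fix a token $x$ and let $y=1-\pi_x<1$. We show that $x$ is left unchecked with probability at least $y^c$. We may assume $y>0$.

For $c\ge3$, that probability is $\E y^N\ge y^c$ by convexity. For $\BWRS^+_c$ with $c<3$, it is $y(1-\alpha+\alpha y^2)\ge y^{1+2\alpha}=y^c$ by the weighted AM--GM inequality.

For $\BWRS_c$ with $2\le c<3$, put $a=p(\C\setminus\{x\})$ and $f=1-p(\C\cup\{x\})$. Then $y=a/(1-f)$, that is, $a+fy=y$. In terms of the sequence $Y$, step~1 can end without meeting $x$ in three ways:
\begin{itemize}
\item two acceptances, with probability $a^2$;
\item an acceptance and then a rejection, with probability $af$;
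\item one or more rejections and then an acceptance, with probability $fy$.
\end{itemize}
Each further wait for an acceptance avoids $x$ with probability $y$. Since $2\alpha=1+\theta$, the probability that $x$ is left unchecked is
\begin{align*}
a^2(1-\theta+\theta y)+f(a+y)(1-\alpha+\alpha y^2)
&\ge y^\theta\bigl[a^2+f(a+y)y\bigr]\\
&=y^\theta\,[ay+fy^2]=y^{2+\theta}.
\end{align*}
The inequality is strict if $f>0$, because $1-\alpha+\alpha y^2>y^{2\alpha}$. If $Z<1$ and $|\V|\ge3$, choose a valid token, an invalid token, and a third token $x$. Then $y>0$ and $f>0$. So $\BWRS_2$ costs strictly less than $B_2$, the cost of AWRS. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proofs for \S\ref{sec:optimality} (Optimality)}

\subsection{The Worst Case}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $K=1+\nu$. We pass to a limit in which only the numbers of positive and negative answers matter. We then average over a random success probability that concentrates near zero.

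\medskip\noindent\emph{Step 1: random constraints.}
Take the uniform prior on $M$ tokens. There are finitely many nonempty sets $\C$, so almost every random seed makes the algorithm return a valid token on all of them. With such a seed, the algorithm can stop without a positive answer only after $M-1$ negative answers. Otherwise some singleton $\C$ consistent with the answers would make its output invalid.

In that one situation, make it check the last token as well. After $M$ negative answers, let it stop with $W=0$. The algorithm is now defined for $\C=\emptyset$. Its weight is unchanged for $\C\ne\emptyset$, and its cost is unchanged for $|\C|\ge2$.

Fix $z\in(0,1]$, and put each token in $\C$ independently with probability $z$. Each check of a new token is then positive with conditional probability $z$. Let $N$ and $J$ count the positive and negative answers, and let $T=N+J\le M$. We have
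\begin{equation}\label{eq:finiteM}
\E W=z,\qquad \E W^2\le K\Bigl(z^2+\frac{z(1-z)}M\Bigr)\le K,\qquad
\E N=z\,\E T,\qquad \limsup_{M\to\infty}\E T\le\frac cz .
\end{equation}
The last bound holds because, for each $z'<z$, the event $|\C|<z'M$ has exponentially small probability.

\medskip\noindent\emph{Step 2: the limit $M\to\infty$.}
For a fixed seed, the algorithm is a decision tree. Consider its leaves with $n$ positive and $j$ negative answers. Each is reached with probability $z^n(1-z)^j$. Let $a^M_{nj}$, $b^M_{nj}$ and $e^M_{nj}$ be the expectations, over the seed, of the sums of $1$, $W$ and $W^2$ over these leaves. They do not depend on $z$, and they satisfy
\[
a^M_{nj}\le\tbinom{n+j}{n},\qquad e^M_{nj}\le2^{n+j}K,\qquad (b^M_{nj})^2\le a^M_{nj}e^M_{nj}.
\]
The middle bound is \eqref{eq:finiteM} at $z=1/2$. Along a diagonal subsequence, all these coefficients converge, to limits $a_{nj}$, $b_{nj}$ and $e_{nj}$. By Step~1, $a_{0j}=0$. Put $w_{nj}=b_{nj}/a_{nj}$ when $a_{nj}>0$, and $w_{nj}=0$ otherwise. Then $b_{nj}=a_{nj}w_{nj}$ and $a_{nj}w_{nj}^2\le e_{nj}$.

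For fixed $z$, \eqref{eq:finiteM} gives $\limsup_M\Pr[T>t]\le c/(zt)$ and $\E[|W|;T>t]\le\sqrt{K\Pr[T>t]}$. So neither probability nor mean is lost in the limit. It follows that
\[
\Pr\nolimits_z[N=n,J=j]=a_{nj}z^n(1-z)^j
\]
is a probability law on $n\ge1$, $j\ge0$, for every $z\in(0,1]$. With $w=w_{NJ}$, we have
\begin{equation}\label{eq:limit}
\E_zw=z,\qquad \E_zw^2\le Kz^2,\qquad \E_zN\le c,
\end{equation}
where the inequalities follow from Fatou's lemma. In particular, $a_{1j}w_{1j}^2z(1-z)^j\le Kz^2$. Letting $z\to0$ gives
\begin{equation}\label{eq:one}
w_{1j}=0\quad\text{for all }j .
\end{equation}

\medskip\noindent\emph{Step 3: averaging over $z$.}
Give $z$ the density $\epsilon z^{\epsilon-1}$ on $(0,1)$, so that $\E z=\epsilon/(1+\epsilon)$. Let $D$ be the event that $N\ge2$ and $(N,J)\ne(2,0)$. By \eqref{eq:limit} and \eqref{eq:one},
\[
\E[w/z;D]=1-a_{20}w_{20}\,\E z,\qquad \E[w^2/z^2;D]\le K-a_{20}w_{20}^2 .
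\]
Given $(N,J)$, the law of $z$ is $\mathrm{Beta}(N+\epsilon,J+1)$. On $D$, the moments $m_i=\E[z^{-i}\mid N,J]$ for $i=1,2$ are finite, and
\[
\frac{m_1^2}{m_2}=\frac{N-2+\epsilon}{N-1+\epsilon}\cdot\frac{T+\epsilon}{T-1+\epsilon}\le g(N)+\epsilon+\frac2T .
\]
Indeed, the first factor is at most $\min\{1,g(N)+\epsilon\}$ and the second is at most $1+2/T$. Cauchy--Schwarz gives $\E[wm_1;D]^2\le\E[w^2m_2;D]\,\E[m_1^2/m_2;D]$. Therefore
\begin{equation}\label{eq:key}
\bigl(1-a_{20}w_{20}\,\E z\bigr)^2\le\bigl(K-a_{20}w_{20}^2\bigr)\bigl(\E g(N)+\epsilon+2\,\E[1/T]\bigr).
\end{equation}

Let $\epsilon\to0$. Each fixed pair $(n,j)$ has probability at most $a_{nj}\E z\to0$, because $n\ge1$. Hence $\E[1/T]\to0$. Since $\gamma$ is increasing and concave, $\E g(N)\le\gamma(\E N)\le\gamma(c)$. We conclude that
\begin{equation}\label{eq:final}
1\le\bigl(K-a_{20}w_{20}^2\bigr)\,\gamma(c).
\end{equation}
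This forces $c>1$ and $\nu\ge u(c)$.

\medskip\noindent\emph{Step 4: no noise at $Z=1$.}
Suppose that $W=1$ when $\C=\V$. Then $b_{n0}=a_{n0}$ for all $n$, so $w_{n0}=1$ whenever $a_{n0}>0$. By \eqref{eq:one}, $a_{10}=0$. At $z=1$, the numbers $a_{n0}$ form a probability distribution with mean at most $c$. Hence
\[
c\ge2a_{20}+3(1-a_{20})=3-a_{20}\ge2 .
\]
So $a_{20}w_{20}^2=a_{20}\ge\max\{3-c,0\}$, and \eqref{eq:final} gives $\nu\ge v(c)$.
\end{proof}

If the algorithm never sees three distinct valid tokens, then $\E T\le2/z$ in Step~1, with no assumption on its cost. Also $g(N)=0$, so \eqref{eq:key} fails for small $\epsilon$. This proves the remark after Theorem~\ref{thm:lower}.

\subsection{Every Fixed Prior}\label{app:prior}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Write $Q=Q_k$, $\eta=Z/k$ and $b(x)=\min\{1,p(x)/\eta\}$. Extend $b$ additively to sets, so that $b(\V)=Q$.

\medskip\noindent\emph{Upper bound.}
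On $\C'\in\F$, token $x$ is checked with probability at most $\min\{1,kp(x)/p(\C')\}\le2b(x)$. So the cost is at most $2Q$. By \eqref{eq:hvar} and $(k-1)(k-2)\ge2k^2/9$,
\[
\rv(W)\le\frac{\min\{k-1,2Q\}}{(k-1)(k-2)}\le9\delta_k .
\]

\noindent\emph{Lower bound.}
List $\C$ in decreasing order of probability, and let $\C_0$ be the shortest initial segment with mass at least $Z/2$. Without its last token, $\C_0$ has mass below $Z/2$. The ratio $b(x)/p(x)$ is nondecreasing along the list. Hence $b(\C_0)\le b(\C)/2+1$, and $b(\V\setminus\C_0)\ge Q/2-1$.

Form disjoint groups in $\V\setminus\C_0$ as follows. Each token of mass at least $\eta$ is a group by itself. Pack the other tokens greedily into groups with mass in $[\eta,2\eta)$, leaving mass less than $\eta$ unused. Every group has $b$-value below $2$, and the unused part has $b$-value below $1$. So the number $m$ of groups satisfies
\[
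m\ge Q/4-1\ge Q/8 .
\]

Let the groups have masses $r_1,\dots,r_m\ge\eta$, and put $\rho=\frac12\min\{1,k/m\}$. Construct $\C'$ from $\C_0$ by adding group $i$ with probability $\rho\eta^2/r_i^2\le\frac12$, independently for each $i$. Then $\C'\in\F$ always. Group $i$ contributes to $Z'=p(\C')$ a term with mean at most $\rho\eta$ and variance in $[\rho\eta^2/2,\rho\eta^2]$. Since $m\rho\le k/2$,
\[
\E[Z'^2]\le(Z+m\rho\eta)^2+m\rho\eta^2\le\Bigl(\frac94+\frac1{2k}\Bigr)Z^2\le\frac52Z^2 .
\]

The algorithm makes at most $Q/16\le m/2$ checks in expectation. So, in expectation, at least $m/2$ groups contain no checked token. Given the seed and all the answers, the inclusion indicators of those groups are still independent and have their original laws. The conditional mean squared error is at least the conditional variance of $Z'$. Therefore
\[
\E(W-Z')^2\ge\frac m2\cdot\frac{\rho\eta^2}2=\frac{\min\{m,k\}}{8k^2}\,Z^2
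\ge\frac{\delta_k}{64}\,Z^2\ge\frac{\delta_k}{160}\,\E[Z'^2].
\]
The claimed inequality must then hold for at least one value of $\C'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zipf}]
All implied constants depend only on $s$ and $z_0$. Splitting the sum that defines $Q_k$ at $i=k^{1/s}$ gives $Q_k=\Theta(\min\{M,k^{1/s}\})$. Hence $\delta_k=\Theta(k^{1/s-2})$ for $k\le1/\delta$.

Take $k$ to be a constant multiple of $\delta^{-s/(2s-1)}$, rounded up. For small $\delta$ we have $3\le k\le1/\delta$, $Q_k\ge8$, and $Q_k=\Theta(\delta^{-1/(2s-1)})$. A large constant makes $9\delta_k\le\delta$, and a small one makes $\delta_k/160>\delta$. The two halves of Theorem~\ref{thm:prior} give the upper and lower bounds.

By Proposition~\ref{prop:old}, the counting weight needs $k\ge z_0/\delta$. We have $\pi_x\ge\frac12\min\{1,p(x)/Z\}$ and $1-(1-\pi_x)^k\ge(1-e^{-1})\min\{1,k\pi_x\}$. Its cost is therefore $B_k=\Omega(Q_k)=\Omega(\delta^{-1/s})$.
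\end{proof}

\end{document}
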